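\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inte}{int}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Existence Proof for the Generalized Vector Equilibrium Problem on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof of the existence theorem of Batista, Bento and Ferreira for the generalized vector equilibrium problem (GVEP) on Hadamard manifolds is given. It applies Brouwer's theorem on a ball to one explicit map, and uses no KKM lemma, simplex, convex hull, projection or comparison inequality. For a constant ordering cone, the theorem is obtained exactly as originally stated. For a variable cone the original statement is false, and we prove it under the continuity condition on which the original argument relies. This version is shown to contain the original one for every cone mapping for which the latter is true.
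\end{abstract}

\section{Introduction}

The generalized vector equilibrium problem (GVEP) is a common framework for vector optimization, variational inequalities and Nash equilibria. Conditions for its solvability in linear spaces can be found, for instance, in Ansari and Yao~\cite{AY} and Konnov and Yao~\cite{KY}. On Hadamard manifolds, Batista et al.~\cite[Theorem~3.1]{BBF} derived an existence theorem from the Riemannian Knaster--Kuratowski--Mazurkiewicz (KKM) lemma of Colao et al.~\cite{CLMM}; see also Zhou and Huang~\cite{ZH}.

Most of the work in that derivation lies in the KKM lemma, which is proved by mapping a simplex continuously into the manifold and pulling a covering back to it. Khatibzadeh and Mohebbi~\cite{KM} and Kumam and Chaipunya~\cite{KC} use the same method in Hadamard spaces. Bento et al.~\cite{BCM} obtain a KKM lemma from Helly's theorem, but for mappings with convex values, a property which is not available here. For related existence results, see Lu and Wang~\cite{LW} and the Browder-type theorem of Ansari et al.~\cite{AIY}.

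In this note the theorem is proved directly from the classical theorems of Cartan--Hadamard and Brouwer. The strategy, which is to find a fixed point of a continuous selection, is Browder's~\cite{Browder}. Horvath~\cite{Horvath} extended it to nonlinear convexities. Combining points by successive geodesic steps is also an old idea; see Michael~\cite{Michael} and \cite{CLMM,ZH}. Our simplification has two parts. First, we normalize the weights by their maximum instead of their sum and use them directly as geodesic parameters, so that the simplex and the continuity estimates disappear. Second, we define the resulting map on the whole manifold, so that Brouwer's theorem is needed only for a ball.

One hypothesis of \cite[Theorem~3.1]{BBF} has to be corrected, because the statement places no condition on how the cone varies and fails for that reason (Example~\ref{ex}). Proposition~\ref{prop} shows that the corrected theorem still covers every cone mapping for which the original statement holds.

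Section~\ref{s:basic} fixes the notation and states the classical facts we need. Section~\ref{s:main} contains the theorem, its proof and the comparison with the original statement. Section~\ref{s:final} closes with a few comments.

\section{Notation and basic results}\label{s:basic}

\subsection{Riemannian geometry}

Throughout, $M$ is a finite-dimensional \emph{Hadamard manifold}, that is, a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Its distance is $d$, and $d(x,A):=\inf_{a\in A}d(x,a)$. By the Cartan--Hadamard theorem (see \cite{doCarmo} or \cite[Theorem~4.1, p.~221]{Sakai}), for each $y\in M$ the map $\exp_y:T_yM\to M$ is a diffeomorphism and $d(y,\exp_yv)=\|v\|$. Hence the unique geodesic $[0,1]\to M$ from $x$ to $y$ is
\[
\gamma_{x,y}(t):=\exp_y\big((1-t)\exp_y^{-1}x\big).
\]
For fixed $y$, this expression is continuous in $(x,t)$, and
\begin{equation}\label{eq:closer}
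d(\gamma_{x,y}(t),y)=(1-t)\,d(x,y)\le d(x,y).
\end{equation}
Moreover, $\exp_y$ maps each closed ball about $0$ homeomorphically onto the closed ball of the same radius about $y$. Thus \emph{Brouwer's theorem} for Euclidean balls applies: every continuous map of a closed ball of $M$ into itself has a fixed point.

\subsection{Convexity}

A set $A\subset M$ is \emph{convex} if $\gamma_{x,y}(t)\in A$ whenever $x,y\in A$ and $t\in[0,1]$. If $K$ is a convex cone in a topological vector space $\Y$, then $\inte K+K$ is an open subset of $K$, and so
\begin{equation}\label{eq:cone}
-\inte K-K\subset-\inte K.
\end{equation}

\subsection{Set-valued mappings}

Let $\Omega\subset M$. A mapping $T:\Omega\to2^{\Y}$ is \emph{upper semicontinuous} if $\{x\in\Omega: T(x)\subset V\}$ is open in $\Omega$ for every open set $V\subset\Y$.

\section{Generalized vector equilibrium problem}\label{s:main}

Fix a nonempty closed convex set $\Omega\subset M$, a topological vector space $\Y$, and a mapping $C:\Omega\to2^{\Y}$ whose values are closed convex cones with nonempty interior. We call $F:\Omega\times\Omega\to2^{\Y}$ \emph{$C_x$-quasiconvex-like} if, for all $x,y,z\in\Omega$ and $t\in[0,1]$,
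\[
F(x,\gamma_{y,z}(t))\subset F(x,y)-C(x)\quad\mbox{or}\quad F(x,\gamma_{y,z}(t))\subset F(x,z)-C(x).
\]
The GVEP asks for a point of the set
\[
S^*:=\{x\in\Omega~:~F(x,y)\not\subset-\inte C(x)\ \mbox{ for all } y\in\Omega\}.
\]

\begin{theorem}\label{th:main}
Assume that $F:\Omega\times\Omega\to2^{\Y}$ satisfies the following conditions:
\begin{itemize}
\item[{\bf h1}.] $F(x,x)\not\subset-\inte C(x)$ for every $x\in\Omega$;
\item[{\bf h2$'$}.] $\{x\in\Omega: F(x,y)\subset-\inte C(x)\}$ is open in $\Omega$ for every $y\in\Omega$;
\item[{\bf h3}.] $F$ is $C_x$-quasiconvex-like;
\item[{\bf h4}.] for some compact $D\subset\Omega$ and some $y_0\in\Omega$, we have $F(x,y_0)\subset-\inte C(x)$ whenever $x\in\Omega\setminus D$.
\end{itemize}
Then $S^*$ is nonempty and compact.
\end{theorem}

In place of {\bf h2$'$}, the statement in \cite{BBF} has
\begin{itemize}
\item[{\bf h2}.] $F(\cdot,y)$ is upper semicontinuous for every $y\in\Omega$.
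\end{itemize}
That condition is used there only to assert {\bf h2$'$}, in \cite[Lemma~3.1(ii)]{BBF}. The implication is immediate when $C$ is constant. We return to the general case after the proof.

For $x,y\in\Omega$, put
\[
P(x):=\{y\in\Omega: F(x,y)\subset-\inte C(x)\},\qquad G(y):=\{x\in\Omega: y\notin P(x)\}.
\]
As in \cite{BBF}, we first restate the hypotheses in terms of these sets.

\begin{lemma}\label{lem}
Each $P(x)$ is convex, each $G(y)$ is nonempty and closed in $M$, and $G(y_0)$ is compact.
\end{lemma}

\begin{proof}
If $y,z\in P(x)$, then {\bf h3} and \eqref{eq:cone} give $F(x,\gamma_{y,z}(t))\subset-\inte C(x)-C(x)\subset-\inte C(x)$ for all $t\in[0,1]$. The set $G(y)$ contains $y$ by {\bf h1}, and it is closed in the closed set $\Omega$ by {\bf h2$'$}. Finally, $G(y_0)\subset D$ by {\bf h4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set $S^*=\bigcap_{y\in\Omega}G(y)$ is a closed subset of $G(y_0)$, hence compact. Suppose that it is empty. By compactness of $G(y_0)$, there are $y_1,\dots,y_m\in\Omega$ with $G(y_0)\cap\dots\cap G(y_m)=\varnothing$. These sets are closed, so the denominator in
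\[
t_i(x):=\frac{d(x,G(y_i))}{\max_{0\le j\le m}d(x,G(y_j))},\qquad x\in M,\quad i=0,\dots,m,
\]
never vanishes, and each $t_i:M\to[0,1]$ is continuous. Start at $y_0$ and move towards $y_1,\dots,y_m$ in turn, each time covering the fraction $t_i(x)$ of the way:
\begin{equation}\label{eq:f}
f_0(x):=y_0,\qquad f_i(x):=\gamma_{f_{i-1}(x),\,y_i}\big(t_i(x)\big),\quad i=1,\dots,m.
\end{equation}
By induction, each $f_i$ is continuous on $M$, takes values in the convex set $\Omega$ and, by \eqref{eq:closer}, has bounded image. Brouwer's theorem, applied on a closed ball containing $f_m(M)$, gives a point $\bar x=f_m(\bar x)\in\Omega$.

If $t_i(\bar x)>0$, then $\bar x\notin G(y_i)$, that is, $y_i\in P(\bar x)$. Choose $k$ with $t_k(\bar x)=1$. Then $f_k(\bar x)=y_k\in P(\bar x)$. Each later step in \eqref{eq:f} either does not move, when $t_i(\bar x)=0$, or moves along a geodesic segment towards a point $y_i\in P(\bar x)$. Since $P(\bar x)$ is convex, no such step leaves it. Hence $\bar x=f_m(\bar x)\in P(\bar x)$, which contradicts {\bf h1}.
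\end{proof}

The rest of this section is not needed for the proof. It relates Theorem~\ref{th:main} to \cite{BBF}, first by showing that {\bf h2} cannot replace {\bf h2$'$} for an arbitrary $C$.

\begin{example}\label{ex}
Let $M=\Y=\R$, $\Omega=[0,1]$ and $F(x,y)=\{y-x\}$. Let $C(0)=(-\infty,0]$ and $C(x)=[0,\infty)$ for $x>0$. Conditions {\bf h1} and {\bf h2} are clear, and {\bf h4} holds with $D=\Omega$. Condition {\bf h3} holds with the larger endpoint of the segment if $x>0$, and with the smaller one if $x=0$. However, $F(0,1)=\{1\}\subset-\inte C(0)$, and $F(x,0)=\{-x\}\subset-\inte C(x)$ for $x>0$. Thus $S^*=\varnothing$.
\end{example}

The next result recovers the original statement from Theorem~\ref{th:main}. Assumptions like those in item (ii) are customary in the linear setting; cf.~\cite{AY,KY}. Item (iii) says that every cone mapping for which the original statement is true is covered.

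\begin{proposition}\label{prop}
Let $F$ satisfy {\bf h1}, {\bf h2}, {\bf h3} and {\bf h4}. Then $F$ satisfies {\bf h2$'$} in each of the following cases:
\begin{itemize}
\item[(i)] $C$ is constant;
\item[(ii)] $F$ has compact values and $O:=\{(x,v)\in\Omega\times\Y: v\in-\inte C(x)\}$ is open in $\Omega\times\Y$;
\item[(iii)] for the given $\Omega$, $\Y$ and $C$, every mapping satisfying {\bf h1}, {\bf h2}, {\bf h3} and {\bf h4} has a compact solution set.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $b\in\Omega$. We must show that $U:=\{x\in\Omega:F(x,b)\subset-\inte C(x)\}$ is open in $\Omega$. In case (i), this follows from the definition of upper semicontinuity.

In case (ii), let $a\in U$, so that $\{a\}\times F(a,b)\subset O$. Since $F(a,b)$ is compact, there are open sets $N\subset\Omega$ and $V\subset\Y$ with $a\in N$, $F(a,b)\subset V$ and $N\times V\subset O$. By {\bf h2}, the set $\{x\in N:F(x,b)\subset V\}$ is a neighborhood of $a$, and it lies in $U$.

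In case (iii), take any $r>0$ such that $B_r:=\{x\in\Omega:d(x,b)<r\}$ contains $D$, and define
\[
\widetilde F(x,y):=
\begin{cases}
F(x,b)&\mbox{if } y=b \mbox{ and } d(x,b)<r,\\
F(x,y_0)&\mbox{if } y=b \mbox{ and } d(x,b)>r,\\
\Y&\mbox{otherwise.}
\end{cases}
\]
This mapping satisfies {\bf h1}, because $\widetilde F(x,x)\supset F(x,x)$. For {\bf h2}, upper semicontinuity is automatic at a point where the value is $\Y$, and near any other point $\widetilde F(\cdot,y)$ coincides with $F(\cdot,b)$ or with $F(\cdot,y_0)$. Condition {\bf h3} holds along constant geodesics because $0\in C(x)$, and along the others because they have an endpoint $y\ne b$, where $\widetilde F(x,y)=\Y$. Finally, {\bf h4} holds with the point $b$ and the compact set $\{x\in\Omega:d(x,b)\le r\}$. The solution set $\widetilde S$ of $\widetilde F$ is therefore compact, so $U\cap B_r=B_r\setminus\widetilde S$ is open in $\Omega$. Taking the union over all large $r$ shows that $U$ is open.
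\end{proof}

\begin{remark}
Written out in full, the KKM proof has four stages; see \cite{CLMM,BBF}, or \cite[Lemma~3.2, Theorems~3.3 and~4.1]{KC} for the scalar case. One builds a map from a simplex into $M$ face by face, proves its continuity by distance estimates, applies the Euclidean KKM lemma to the preimages of the sets $G(y_i)$, and verifies the covering condition by means of convex hulls. Continuity needs its own argument because, for barycentric weights $\alpha_0,\dots,\alpha_m$, the $i$-th geodesic step has parameter $\alpha_i/(\alpha_0+\dots+\alpha_i)$ (cf.~\cite[Definition~2.1]{BCM}), which is singular on a face of the simplex for $0<i<m$. The same difficulty arises if Browder's argument is carried out with these combinations and a partition of unity. In \eqref{eq:f} all parameters are continuous everywhere. One of them always equals $1$, and that step erases whatever came before it.
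\end{remark}

\begin{remark}
Some input of the strength of Brouwer's theorem is unavoidable, by a well-known observation. Let $g$ be a continuous self-map of the closed unit ball $\Omega\subset\R^n$, and take $C\equiv[0,\infty)$ and $F(x,y)=\{\langle x-g(x),y-x\rangle\}$. All the hypotheses hold, and testing a solution $x^*$ with $y=g(x^*)$ gives $g(x^*)=x^*$. In \cite{BBF} this input enters through the Euclidean KKM lemma.
\end{remark}

\section{Final remarks}\label{s:final}

The proof of Theorem~\ref{th:main} uses {\bf h3} only through the convexity of the sets $P(x)$. It uses the curvature assumption only to know that each exponential map is a diffeomorphism. It therefore applies without change to complete, simply connected Riemannian manifolds without conjugate points.

\end{document}
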